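# Inventory Control under Censored and Arbitrary Demand: A Pathwise Decomposition Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a time-varying base-stock policy for a $T$-period lost-sales system from sales data. Existing guarantees with the optimal linear dependence on $T$ require either uncensored demand or independence across periods. We remove both requirements at once. The main tool is a pathwise decomposition of the cost into terms that are each revealed by sufficient stock in a single period. Offline, with stock levels at most $M$ and any joint demand law, $n$ episodes of coverage in each period separately give a sub-optimality gap of $\tilde O(MT/\sqrt n)$. Online, for an arbitrary sequence of $K$ demand paths, we obtain regret $M^{1+o(1)}T\sqrt K$ up to logarithmic factors. Neither bound has a burn-in term or a mixing assumption. Up to these factors, both match lower bounds that already hold for independent demand.

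## 1. Introduction

A retailer who stocks a product over a season records sales, and sales equal demand only while the shelf is not empty. Demand within a season is also rarely independent, since a product that starts slowly tends to stay slow. The sharp theory of data-driven inventory control handles each of these difficulties only in the absence of the other.

Xie et al. (2026) allow any joint demand law but observe demand in full. They show that $N$ demand paths suffice to learn the best vector of $T$ base-stock levels to accuracy $O(MT/\sqrt N)$, so the error per period is that of a single newsvendor problem. Han et al. (2026) and Qin et al. (2026) obtain this rate from censored sales when demands are independent across periods. Han et al. also obtain regret $\tilde O(MT\sqrt K+MT^3)$ over $K$ identically distributed episodes.

Independence is essential to these censored-data methods, which estimate marginal distributions and then solve a dynamic program. Take two periods, unit costs, stock levels in $\{0,1\}$ and fair Bernoulli demands. The base-stock vector $(1,0)$ is the only optimal one if $d_2=1-d_1$, and the only suboptimal one if $d_2=d_1$. One must therefore learn about the joint law. The obvious way to replay a policy on a sales log requires the log to hold at least as much stock in *every* period, which can be exponentially unlikely. This raises three questions.

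> *Question 1: Under dependent demand, is it enough to cover each period separately?*
>
> *Question 2: If so, can the rate for independent demand still be attained?*
>
> *Question 3: Can a learner that sees only its own sales attain regret of order $T\sqrt K$ with no assumption on demand?*

We answer all three affirmatively.

### 1.1. Contributions

**A pathwise cost decomposition.** Han et al. (2026) analyze base-stock policies through expected marginal costs. Theorem 3.1 gives a marginal-cost identity on each demand path. It assigns every unit on the shelf to the last period in which the policy would have ordered that unit. The corresponding cost can be read from any sales log that held enough stock in that one period.

**Offline learning under any joint law.** Theorem 4.1 gives the gap $\tilde O(MT/\sqrt{\mathcal N(s)})$ against every base-stock vector $s$, where $\mathcal N(s)$ is a harmonic mean of single-period counts. No logged episode needs to dominate $s$. This is a special property of base-stock policies: under the same coverage, evaluating one reorder-point policy can require exponentially many episodes (Proposition 4.3).

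**Online learning against arbitrary demand.** Our main result, Theorem 5.1, bounds the regret on every sequence of demand paths by
$$
MT\sqrt{K\log(2K)\log(2T)}\;e^{O(\sqrt{\log 2M})}.
$$
Demand may be unbounded, may vanish for long stretches, and may change arbitrarily between episodes. The proof combines three ingredients:

1. an unbiased estimator whose second moment is controlled by the learner's own holding cost;
2. a modification of the executed policy whose holding-cost savings cancel that second moment;
3. a regularizer that avoids a factor $\sqrt T$ for the $T$ parameters of the policy.

| Setup | Work | Demand | Censored | Bound, up to logarithms |
|---|---|---|---|---|
| Offline | Xie et al. | any joint law | no | $MT/\sqrt N$ |
| Offline | Han et al. | independent | yes | $MT/\sqrt{\mathcal N^\star}+MT^2/\mathcal N^\star$ |
| Offline | **This work** | any joint law | yes | $MT/\sqrt{\mathcal N(s^\star)}$ |
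| Online | Han et al. | independent | yes | $MT\sqrt K+MT^3$ |
| Online | **This work** | arbitrary sequence | yes | $M^{1+o(1)}T\sqrt K$ |

Here $\mathcal N^\star$ is the effective sample size of Han et al., and $s^\star$ is the best base-stock vector.

**Scope.** As in Xie et al., the benchmark is the best base-stock vector. It is optimal among all policies under independence, but need not be otherwise. Our results are statistical. The algorithms optimize over exponentially many vectors, whereas those of Han et al. run in polynomial time. The online algorithm also orders half units, so it needs divisible stock.

### 1.2. Other Related Works

**Data-driven inventory control.** Lugosi et al. (2017) obtain square-root regret for the censored newsvendor with adversarial demand, using the fact that a higher stock level reveals the outcomes of lower ones. With carry-over, online convex optimization handles non-i.i.d. demand under conditions that force stock to clear (Hihat et al. 2023, Pineci and Xu 2026). Gundem and Qi (2025) study offline censored data under Markov dependence. Chen et al. (2026) study informative censoring with independent demand. To our knowledge, no earlier work attains linear dependence on $T$ under both censoring and unrestricted dependence.

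**Techniques.** Pairing units with customers follows Muharremoglu and Tsitsiklis (2008). Charging holding cost to the order that caused it is due to Levi et al. (2007). Xie et al. describe a policy by its last replenishment times to bound its fat-shattering dimension, and we use the same description. Lemma 5.3 was suggested by the bound of Han et al. on the expected cost of overshooting under an optimal policy. Our regularizer combines algorithmic chaining (Cesa-Bianchi et al. 2017) with nested entropies (Hoda et al. 2010).

## 2. Preliminaries

**Notations.** Write $[T]=\{1,\dots,T\}$, $a_+=\max\{a,0\}$ and $a\vee b=\max\{a,b\}$. The symbol $c_0$ denotes an absolute constant that may change between statements. Throughout, $\delta\in(0,1/2)$.

**Multi-period inventory control.** A demand path is any $d\in\mathbb R_+^T$. An episode starts with $x_1=0$. In period $t$ the decision maker chooses a real stock level $y_t\ge x_t$, observes the sales $\bar d_t=\min\{y_t,d_t\}$, and carries over $x_{t+1}=y_t-\bar d_t$. The period cost is
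$$
h_t(y_t-d_t)_++b_t(d_t-y_t)_+=b_td_t+h_tx_{t+1}-b_t\bar d_t,
$$
with known $h_t,b_t\in[0,c_\infty]$. We normalize $c_\infty=1$; in general, the bounds are multiplied by $c_\infty$.

The term $b_td_t$ cancels from every comparison of policies, so we drop it. The cost of a policy $\pi$ becomes
$$
C(\pi,d)=\sum_{t=1}^T(h_tx_{t+1}-b_t\bar d_t)=\sum_{t=1}^T\int_0^{y_t}g_t(v)\,dv, \tag{2.1}
$$
where $g_t(v)=h_t\mathbf 1\{v>d_t\}-b_t\mathbf 1\{0<v\le d_t\}$.

**Base-stock policies.** A vector $s\ge0$ prescribes $y_t=\max\{x_t,s_t\}$. Put $D_{r,t}=d_r+\dots+d_{t-1}$, with $D_{t,t}=0$, and define $\bar D_{r,t}$ likewise from sales. Induction gives, for $r_0\le t$,
$$
y_t=\max_{r\le t}(s_r-D_{r,t})=\max\Big\{x_{r_0}-D_{r_0,t},\ \max_{r_0\le r\le t}(s_r-D_{r,t})\Big\}. \tag{2.2}
$$
In particular, $|C(s,d)-C(s',d)|\le T\|s-s'\|_\infty$. We take the benchmark class $\mathcal S=\{0,\dots,M\}^T$ and treat real levels in Section 6.

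**Data-driven policy learning.** In the *offline* setting, the paths $d^1,\dots,d^N$ are i.i.d. from an arbitrary law $P$ on $\mathbb R_+^T$. We write $C_P(s)=\mathbb E_{d\sim P}C(s,d)$.

Before episode $k$, a target vector $\sigma^k\in\mathcal S$ is recorded. It may depend on earlier episodes, and $d^k$ is independent of $(\sigma^1,d^1,\dots,d^{k-1},\sigma^k)$. The only requirement on the logged stock is $y_t^k\ge\sigma_t^k$. Any additional stock is allowed, even if it depends on unrecorded information about demand. The learner sees targets and sales.

In the *online* setting, $d^1,\dots,d^K$ are arbitrary fixed paths. The learner runs a policy $\pi^k$ in episode $k$ and sees only its own sales. Its regret is
$$
\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^KC(\pi^k,d^k)-\min_{s\in\mathcal S}\sum_{k=1}^KC(s,d^k),
$$
where the expectation is over its own randomization.

## 3. Pathwise Cost Decomposition of Base-Stock Policies

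Fix $s\in\mathcal S$ and a path $d$. For a level $u\ge0$, define its *last order time* and its *height* in period $t$ by
$$
\tau_t(u)=\max\{r\le t:s_r\ge u\},\qquad v_t(u)=u-D_{\tau_t(u),t}.
$$
If no such $r$ exists, set $\tau_t(u)=0$ and $v_t(u)=-\infty$. The function $\tau_t$ depends only on $s$. It is non-increasing and constant on each unit cell $(i-1,i]$.

Call $u>0$ a *record* if $v_t(u)>v_t(u')$ for all $0\le u'<u$, and let $\chi_t(u)$ be the indicator of this event. For a bounded measurable weight $\omega(r,u)$, put
$$
\Phi_t(s;\omega)=\int_0^M\chi_t(u)\,\omega(\tau_t(u),u)\,du .
$$
Finally, let
$$
G_t(r,u)=g_t(u-D_{r,t})=h_t\mathbf 1\{D_{r,t+1}<u\}-b_t\mathbf 1\{D_{r,t}<u\le D_{r,t+1}\}.
$$

**Theorem 3.1.** *For $0<v\le y_t$, let $\ell_t(v)=\max\{r\le t:s_r-D_{r,t}\ge v\}$. For every weight $\omega$,*
$$
\Phi_t(s;\omega)=\int_0^{y_t}\omega\big(\ell_t(v),\,v+D_{\ell_t(v),t}\big)\,dv. \tag{3.1}
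$$
*In particular, the records have total measure $y_t$, and $C(s,d)=\sum_t\Phi_t(s;G_t)$.*

*Proof.* We claim that $u>0$ is a record with $\tau_t(u)=r$ if and only if
$$
u\le s_r\quad\text{and}\quad s_{r'}<u-D_{r,r'}\ \text{ for all } r<r'\le t. \tag{3.2}
$$
Suppose $u$ is such a record and $r<r'\le t$. Then $s_{r'}<u$, so $u-D_{r,t}>v_t(s_{r'})\ge s_{r'}-D_{r',t}$. This is (3.2).

Conversely, (3.2) gives $\tau_t(u)=r$. Take $0\le u'<u$ and let $r'=\tau_t(u')\ge r$. If $r'=r$, then $v_t(u')<v_t(u)$. Otherwise $v_t(u')\le s_{r'}-D_{r',t}<v_t(u)$. This proves the claim.

With $v=u-D_{r,t}$, condition (3.2) for $u>0$ says exactly that $0<v\le y_t$ and $\ell_t(v)=r$. Changing variables for each $r$ gives (3.1). The last statements follow by taking $\omega=1$ and $\omega=G_t$. ∎

Each term of this decomposition needs stock in only one period to be observed.

**Lemma 3.2.** *Along any feasible trajectory, $\min\{\bar D_{r,t},y_r\}=\min\{D_{r,t},y_r\}$ for $r\le t\le T+1$. Consequently, for any $s$ with $\tau_t(u)=r\ge1$, if the trajectory has $y_r\ge u$, then $\chi_t(u)G_t(r,u)$ is unchanged when $d$ is replaced by the sales $\bar d$.*

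*Proof.* If no demand is lost in periods $r,\dots,t-1$, the two sums agree. Otherwise the shelf was emptied, so $D_{r,t}\ge\bar D_{r,t}\ge y_r$. By (3.2) and the formula for $G_t$, the product depends on $d$ only through the numbers $\min\{D_{r,t'},u\}$ for $t'\ge r$. ∎

## 4. Offline Policy Learning via Sales-Based Sample Averages

### 4.1. Sample Complexity under Dependent Demand

Let $N_{r,i}=|\{k:\sigma_r^k\ge i\}|$. For a given $s$, sums over $(t,i)$ below run over $t\in[T]$ and $i\in[M]$ with $\tau_t(i)\ge1$. Put
$$
\phi_{t,i}(s,d)=\int_{i-1}^i\chi_t(u)\,G_t(\tau_t(i),u)\,du .
$$
We estimate each term from the episodes that cover it, using sales in place of demand:
$$
\hat C(s)=\sum_{(t,i)}\frac1{N_{\tau_t(i),i}\vee1}\sum_{k:\ \sigma^k_{\tau_t(i)}\ge i}\phi_{t,i}(s,\bar d^k).
$$
Define the *effective sample size*
$$
\mathcal N(s)=\bigg(\frac1{MT}\sum_{(t,i)}\frac1{N_{\tau_t(i),i}\vee1}\bigg)^{-1},
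$$
with $\mathcal N(0)=\infty$. It is computable from the data. If $N_{t,s_t}\ge n$ for every $t$ with $s_t>0$, then $\mathcal N(s)\ge n$. Different periods may be covered by different episodes.

**Theorem 4.1.** *Let $\mathrm{pen}(s)=c_0MT\log^2(2MTN/\delta)/\sqrt{\mathcal N(s)}$, and let $\hat s$ minimize $\hat C+\mathrm{pen}$ over $\mathcal S$. For every joint law $P$, with probability at least $1-\delta$, all $s\in\mathcal S$ satisfy*
$$
|\hat C(s)-C_P(s)|\le\mathrm{pen}(s)\qquad\text{and}\qquad C_P(\hat s)-C_P(s)\le2\,\mathrm{pen}(s).
$$

A union bound over $\mathcal S$ would lose a factor $\sqrt T$. The bound of Xie et al. does not apply either, because different terms of $\hat C$ average over different episodes. We instead approximate the record indicators themselves.

**Lemma 4.2.** *For each integer $j\ge0$ there are indicators $\chi_t^{j,-}\le\chi_t\le\chi_t^{j,+}$ such that, for every $s$ and $d$,*
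$$
\int_0^M(\chi_t^{j,+}-\chi_t^{j,-})\,du\le3\cdot2^{-j}M .
$$
*On each cell $(i-1,i]$, they depend on $s$ only through the values of $\tau_t$ at a fixed set of at most $3+2^{j+1}\log M$ levels, which includes $i$.*

Both results are proved in Appendix A.

### 4.2. Sample Complexity Lower Bounds

Han et al. (2026, Theorem 5.7) construct independent-demand instances in which $n$ episodes stock $M$ throughout and the others stock nothing. For $M\ge2$, $T\ge3$ and $n\gtrsim T^2$, every learner has expected gap $\Omega(MT/\sqrt n)$ on one of them. These instances have $\mathcal N(s)\ge n$, so Theorem 4.1 is minimax optimal up to logarithms.

Two features of Theorem 4.1 cannot be dropped. It counts targets, whereas $\mathcal N^\star$ counts realized stock including carry-over. It is also restricted to base-stock policies.

**Proposition 4.3.**

1. *There are two demand laws with $T=2$ and $M=1$, and a logging policy whose realized stock equals $M$ with probability at least $1/2$ in each period, such that for every $N$, every learner with output in $\mathcal S$ has expected gap at least $1/4$ under one of the laws.*
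2. *Let $T=4n$, and let the logging policy follow base-stock levels that are i.i.d. uniform on $\{0,2\}$. Let $\pi$ order two units whenever its stock is zero. There are costs and two demand laws such that, if $N\le\frac12(4/3)^n$, every estimator of the expected cost of $\pi$ has expected absolute error at least $T/16$ under one of the laws.*

## 5. Online Policy Design via Backward Reweighting

Set
$$
m=\max\{1,\lceil\sqrt{\log_2M}\,\rceil\},\qquad \kappa=2m+1,\qquad \Gamma=9\cdot64^m\log(T+1).
$$

**Theorem 5.1.** *For all $M,T,K\ge1$ and all demand paths $d^1,\dots,d^K\in\mathbb R_+^T$, Algorithm 1 below satisfies*
$$
\mathrm{Regret}(K)\le c_0\sqrt m\,8^m\,MT\sqrt{K\log(2K)\log(2T)} .
$$

We describe the three ingredients and then combine them. The three lemmas are proved in Appendix B.

### 5.1. An Estimator Controlled by Holding Cost

Fix a path $d$ and a distribution $\mu$ on $\mathcal S$ that gives mass at least $\epsilon>0$ to $(M,\dots,M)$. Let $p_r(u)=\mu(s_r\ge u)$. The learner runs $\sigma\sim\mu$.

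By Lemma 3.2, the weight $\mathbf 1\{\sigma_r\ge u\}/p_r(u)$ gives an unbiased estimator. Its second moment can be too large by a factor of order $T$, because it ignores the information supplied by stock already on the shelf. We move the weight back to the period in which the unit was actually bought.

Index customers by $z>0$ in order of arrival. At the start of period $r$, customer $z$ is at position $u_r(z)=z-D_{1,r}$. The periods in which $s$ requests a unit for this customer form the set
$$
R_z(s)=\{r:0<u_r(z)\le s_r\}.
$$
The unit is bought in period $f_z(s)=\min R_z(s)$, where $\min\emptyset=\infty$.

On the periods with $0<u_r(z)\le M$, put $p^z_r=p_r(u_r(z))=\mu(r\in R_z)\ge\epsilon$. Define a Markov chain on these periods as follows. From $r$, draw a fresh $s\sim\mu(\,\cdot\mid r\in R_z)$ and move to the largest element of $R_z(s)$ below $r$. Stop if there is none. Let $Q_z(r,r')$ be the probability that the chain started at $r$ visits $r'$.

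For $0<u\le M$, define
$$
W(r,u)=\frac{Q_z(r,f)}{p^z_f},\qquad\text{where } z=u+D_{1,r},\quad f=f_z(\sigma),
$$
with $W(r,u)=0$ if $f>r$. The estimator is $\tilde C(s)=\sum_t\Phi_t(s;WG_t)$.

Along the trajectory of $\sigma$, the holding cost caused by the order in period $r$ is
$$
B_r=\sum_{t\ge r}h_tq_{r,t},\qquad q_{r,t}=(y_r-D_{r,t+1})_+-(x_r-D_{r,t+1})_+ .
$$

**Lemma 5.2.** *The function $\tilde C$ is determined by $\mu$, $\sigma$ and the sales of $\sigma$. Moreover $0\le W\le1/\epsilon$, and $\mathbb E_{\sigma\sim\mu}\tilde C(s)=C(s,d)$ for every $s$. For every $\sigma$,*
$$
\mathbb E_{s\sim\mu}\sum_t\Phi_t(s;W^2G_t^2)\le\sum_{r=1}^T\frac{B_r+M}{p_r(\sigma_r)}. \tag{5.1}
$$

### 5.2. Paying for the Second Moment

A single $B_r$ can be of order $MT$, so (5.1) is not enough by itself. However, half of $B_r$ can be saved at a price of $O(M)$, without knowing the demand.

Given a set $\Theta\subseteq[T]$ of *triggers*, define a policy $\pi(\sigma,\Theta)$. Period $t$ is *cautious* if, for some trigger $r\le t$, the policy's own sales in periods $r,\dots,t-1$ total less than $M$. The policy uses base-stock level $\sigma_t/2$ in cautious periods and $\sigma_t$ in the others.

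**Lemma 5.3.** *For every $\sigma\in\mathcal S$, $\Theta\subseteq[T]$ and $d$,*
$$
C(\pi(\sigma,\Theta),d)\le C(\sigma,d)+\sum_{r\in\Theta}\Big(4M-\frac12B_r\Big).
$$

### 5.3. A Regularizer of Nearly Linear Size

For a distribution $w$ on $\mathcal S$ and maps $Z,Z'$ on $\mathcal S$, let $H_w(Z\mid Z')$ be the conditional Shannon entropy. An *entropy functional* is a finite sum
$$
\mathcal H(w)=\sum_\nu\lambda_\nu H_w(Z_\nu\mid Z'_\nu),\qquad\lambda_\nu>0.
$$
It is concave and nonnegative. Its *size* is $\max_w\mathcal H(w)$. For $w'\ll w$, its *divergence* is the corresponding sum of conditional relative entropies,
$$
\mathcal D(w'\|w)=\sum_\nu\lambda_\nu\,\mathbb E_{s\sim w'}\log\frac{w'(Z_\nu(s)\mid Z'_\nu(s))}{w(Z_\nu(s)\mid Z'_\nu(s))}\ge0 .
$$
When $w$ has full support, this is the Bregman divergence of $-\mathcal H$.

**Lemma 5.4.** *For each $t$ there is an explicit entropy functional $\mathcal H_t$, independent of demand and of size at most $8\cdot64^mM\log(T+1)$, with the following property. For every path $d$, every weight with $|\omega|\le1/\kappa$, and all $w'\ll w$,*
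$$
(\mathbb E_w-\mathbb E_{w'})\Phi_t(\cdot\,;\omega)\le\mathcal D_t(w'\|w)+\kappa\,\mathbb E_w\Phi_t(\cdot\,;\omega^2).
$$

### 5.4. Algorithm and Regret Analysis

Let $\mathcal H$ be $\sum_t\mathcal H_t$ plus the Shannon entropy of $w$, and let $\mathcal D$ be its divergence. Its size is at most $\Gamma MT$. Set
$$
\epsilon=\min\Big\{\frac12,\sqrt{\frac{\kappa\Gamma}{K\log(2K)}}\Big\},\qquad\eta=\frac{\epsilon}{16\kappa}.
$$

**Algorithm 1.** For $k=1,\dots,K$:

1. Let $w_k$ minimize $F_k(w)=\eta\sum_{l<k}\mathbb E_w\hat C_l-\mathcal H(w)$ over distributions on $\mathcal S$.
2. Let $\mu_k$ be $(1-\epsilon)w_k$ plus mass $\epsilon$ at $(M,\dots,M)$. Draw $\sigma\sim\mu_k$ and toss a fair coin.
3. On heads, run $\sigma$ and set $\hat C_k=2\tilde C$, computed with $\mu=\mu_k$.
4. On tails, put each $r$ in $\Theta$ independently with probability $\theta_r=\epsilon/p_r(\sigma_r)\le1$. Run $\pi(\sigma,\Theta)$ and set $\hat C_k=0$.

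*Proof of Theorem 5.1.* The Shannon entropy has infinite inward slope at the boundary of the simplex, and the other terms of $F_k$ are convex and finite. Hence $w_k$ has full support, and $F_k(w)-F_k(w_k)=\mathcal D(w\|w_k)$. It follows that
$$
F_{k+1}(w_{k+1})-F_k(w_k)=\eta\,\mathbb E_{w_{k+1}}\hat C_k+\mathcal D(w_{k+1}\|w_k).
$$
Fix $s\in\mathcal S$. Sum over $k$, and use $F_1(w_1)\ge-\Gamma MT$ and $F_{K+1}(w_{K+1})\le\eta\sum_k\hat C_k(s)$. This gives
$$
\eta\sum_k\big(\mathbb E_{w_k}\hat C_k-\hat C_k(s)\big)\le\Gamma MT+\sum_k\Big[\eta(\mathbb E_{w_k}-\mathbb E_{w_{k+1}})\hat C_k-\mathcal D(w_{k+1}\|w_k)\Big].
$$

On tails, the bracket is at most zero. On heads, apply Lemma 5.4 for each $t$ with $\omega=2\eta WG_t$, which satisfies $|\omega|\le2\eta/\epsilon\le1/\kappa$. Since $w_k\le2\mu_k$, inequality (5.1) bounds the bracket by
$$
8\kappa\eta^2\sum_r\frac{B_r+M}{p_r(\sigma_r)}=\frac\eta2\sum_r\theta_r(B_r+M).
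$$
Given the past, $\hat C_k$ is unbiased for $C(\cdot,d^k)$, and the coin is independent of $\sigma$. Marking the quantities of episode $k$ by a superscript, we obtain
$$
\mathbb E\sum_k\big(\mathbb E_{w_k}C(\cdot,d^k)-C(s,d^k)\big)\le\frac{\Gamma MT}{\eta}+\frac14\,\mathbb E\sum_{k,r}\theta_r^k(B_r^k+M). \tag{5.2}
$$

Replacing $w_k$ by $\mu_k$ costs at most $\epsilon MT$. Applying Lemma 5.3 on tails therefore gives
$$
\mathbb E\big[C(\pi^k,d^k)-\mathbb E_{w_k}C(\cdot,d^k)\big]\le\epsilon MT+\mathbb E\sum_r\theta_r^k\Big(2M-\frac14B_r^k\Big). \tag{5.3}
$$
The terms $B_r^k$ cancel when (5.3) is summed over $k$ and added to (5.2).

It remains to bound $\mathbb E\theta_r^k$. Using $1-a\le\log(1/a)$,
$$
\mathbb E_{\sigma\sim\mu_k}\frac1{p_r(\sigma_r)}=1+\sum_{i=0}^{M-1}\Big(1-\frac{p_r(i+1)}{p_r(i)}\Big)\le1+\log\frac1{p_r(M)}\le\log\frac e\epsilon .
$$
Therefore
$$
\mathrm{Regret}(K)\le MT\Big(\frac{16\kappa\Gamma}{\epsilon}+4K\epsilon\log\frac e\epsilon\Big).
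$$
If $\epsilon<1/2$, this is $O\big(MT\sqrt{\kappa\Gamma K\log(2K)}\big)$, which is the claimed bound. If $\epsilon=1/2$, then $K\log(2K)\le4\kappa\Gamma$, and the trivial bound $MTK$ suffices. ∎

### 5.5. Regret Lower Bound

For $M\ge2$, $T\ge3$ and $K\gtrsim T^2$, Han et al. (2026, Theorem 6.6) prove a lower bound $\Omega(MT\sqrt K)$ under independent demand, by an argument that allows uncensored observations. Their instances have an optimal policy in $\mathcal S$, so the bound also applies to our worst-case regret. In this range, censoring and adversarial demand together raise the minimax regret by at most the factor $e^{O(\sqrt{\log 2M})}\sqrt{\log(2K)\log(2T)}$.

## 6. Discussion of General Base-Stock Levels

Demand has been real-valued throughout, so only the benchmark needs to be discretized. Suppose it is $[0,\bar S]^T$, and measure stock in units of $\bar S/M$. By (2.1) and (2.2), rounding the levels down to this grid costs at most $T\bar S/M$ per episode.

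Online, taking $M=\lceil\sqrt K\,\rceil$ gives
$$
\mathrm{Regret}(K)\le\bar S\,T\sqrt{K\log(2T)}\;e^{c_0\sqrt{\log(2K)}} .
$$
Offline, take $M=\lceil\sqrt N\,\rceil$ and round the targets down as well. If, for each $t$, the target reaches $s_t$ in at least $n$ episodes, then the gap to $s$ is $\tilde O(\bar ST/\sqrt n)$.

Three questions remain open. We do not know whether the subpolynomial factor in Theorem 5.1 can be made logarithmic, whether the online rate is attainable with indivisible stock, or whether either rate is attainable in polynomial time.

## Appendix A. Proof of Results in Section 4

### A.1. Proof of Lemma 4.2

Let $\gamma=2^{-j}$ and $U=\max_{r\le t}s_r$. Set both indicators to zero above $U$. Put $A(u)=D_{\tau_t(u),t}$ on $[0,U]$ and $A(u)=0$ for $u<0$. This function is non-decreasing and constant on unit cells.

Write $u=i-1+\rho$ with $\rho\in(0,1]$. Call $u$ a *$\beta$-record* if it is a record for the path $d/\beta$. Equivalently,
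$$
A(i)-A(i-1-a)<\beta(a+\rho)\quad\text{for all integers }a\ge0 .
$$

Let $\mathcal G=\{0\}\cup\{\lfloor(1+\gamma)^q\rfloor:q=0,1,\dots\}$. Let $a^\uparrow$ be the least element of $\mathcal G$ that is at least $a$, so that $a\le a^\uparrow\le(1+\gamma)a$. Define
$$
\begin{aligned}
\chi_t^{j,-}(u)&=\mathbf 1\{A(i)-A(i-1-a^\uparrow)<a+\rho\ \text{ for all integers }a\ge0\},\\
\chi_t^{j,+}(u)&=\mathbf 1\{A(i)-A(i-1-a^\uparrow)<a^\uparrow+\rho\ \text{ for all integers }a\ge0\}.
\end{aligned}
$$
These involve $\tau_t$ only at $i$ and at the positive levels $i-1-a$ with $a\in\mathcal G$. The set $\mathcal G$ has at most $2+2^{j+1}\log M$ elements below $M$, which gives the stated count.

The monotonicity of $A$ and the bounds on $a^\uparrow$ give the implications
$$
(1+\gamma)^{-1}\text{-record}\ \Rightarrow\ \chi_t^{j,-}=1\ \Rightarrow\ \chi_t=1\ \Rightarrow\ \chi_t^{j,+}=1\ \Rightarrow\ (1+\gamma)\text{-record}.
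$$
By Theorem 3.1, the $\beta$-records have measure $Y(\beta)=\max_{r\le t}(s_r-D_{r,t}/\beta)\ge0$. If $r$ attains $Y(1+\gamma)$, then $D_{r,t}\le(1+\gamma)M$. Hence
$$
Y(1+\gamma)-Y\big((1+\gamma)^{-1}\big)\le D_{r,t}\Big(1+\gamma-\frac1{1+\gamma}\Big)\le3\gamma M .\qquad∎
$$

### A.2. Proof of Theorem 4.1

Let $L=\log(2MTN/\delta)$, and set $\chi_t^{-1,-}=0$. For $0\le j\le\log_2(MTN)$, define the following functions of the demand path:
$$
\alpha^j_{t,i}=\int_{i-1}^i(\chi_t^{j,-}-\chi_t^{j-1,-})\,G_t(\tau_t(i),u)\,du,\qquad
\zeta^j_{t,i}=\int_{i-1}^i(\chi_t^{j,+}-\chi_t^{j,-})\,du .
$$
Let $\psi_{t,i}$ stand for either family. Then $|\psi_{t,i}|\le1$. For $j\ge1$, both lower indicators are within their bracket widths of $\chi_t$. So on every path, Lemma 4.2 gives
$$
\sum_{(t,i)}\psi_{t,i}^2\le\sum_{(t,i)}|\psi_{t,i}|\le9\cdot2^{-j}MT, \tag{A.1}
$$
and the case $j=0$ is immediate. For fixed $(t,i,j)$, the pair consisting of the function $\psi_{t,i}$ and the time $\tau_t(i)$ takes at most $(T+1)^{3+2^{j+1}\log M}$ values as $s$ varies.

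Write $\hat P_{r,i}\psi=(N_{r,i}\vee1)^{-1}\sum_{k:\sigma_r^k\ge i}\psi(d^k)$. Whether an episode is selected is decided before its demand is drawn. The selected paths are therefore an initial segment of an i.i.d. sequence with law $P$.

Apply Bernstein's inequality, with a union bound over the segment length, over $(t,i,j)$, and over the possible pairs. Let $\Lambda=c_1L^2$ with $c_1$ a large absolute constant. With probability at least $1-\delta$, simultaneously for all $s,t,i,j$,
$$
|(\hat P_{r,i}-P)\psi_{t,i}|\le\sqrt{\frac{2^j\Lambda\,P\psi_{t,i}^2}{N_{r,i}\vee1}}+\frac{2^j\Lambda}{N_{r,i}\vee1},\qquad r=\tau_t(i). \tag{A.2}
$$
The inequality is trivial when $N_{r,i}=0$.

There is no estimation error at $s=0$. Fix $s\ne0$, so that $\mathcal N(s)\le MTN$, and put $\xi=\sqrt{\Lambda/\mathcal N(s)}$. If $\xi>1$, the trivial error bound $2MT$ suffices.

Otherwise choose $J$ with $2^J\le1/\xi<2^{J+1}$. For $j\le J$, the Cauchy–Schwarz inequality and (A.1) bound the sum of (A.2) over $(t,i)$ by
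$$
3MT\xi+2^jMT\xi^2\le4MT\xi.
$$
By Lemma 3.2 and Theorem 3.1,
$$
\hat C(s)-C_P(s)=\sum_{(t,i)}(\hat P_{\tau_t(i),i}-P)\phi_{t,i}(s,\cdot).
$$
Also $|\phi_{t,i}-\sum_{j\le J}\alpha^j_{t,i}|\le\zeta^J_{t,i}$, and $\sum_{(t,i)}P\zeta^J_{t,i}\le6MT\xi$. Hence
$$
|\hat C(s)-C_P(s)|\le\big(4(J+2)+12\big)MT\xi\le\mathrm{pen}(s),
$$
because $J=O(L)$. Finally,
$$
C_P(\hat s)\le\hat C(\hat s)+\mathrm{pen}(\hat s)\le\hat C(s)+\mathrm{pen}(s)\le C_P(s)+2\,\mathrm{pen}(s).\qquad∎
$$

### A.3. Proof of Proposition 4.3

**Part 1.** Let $h_t=b_t=1$, and log with the base-stock vector $(1,0)$. For $\vartheta\in\{0,1\}$, let $d$ equal $(0,1)$ or $(1,\vartheta)$ with equal probability. The realized stock is as claimed, and the law of the log does not depend on $\vartheta$.

Including the terms $b_td_t$, the expected costs of $(1,0)$, $(1,1)$, $(0,1)$ and $(0,0)$ are
$$
\frac{1+\vartheta}2,\qquad \frac{2-\vartheta}2,\qquad \frac{2-\vartheta}2,\qquad \frac{2+\vartheta}2 .
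$$
The optimum is $1/2$ under both laws. For every vector, the two gaps sum to at least $1/2$.

**Part 2.** Let $b_t=0$ and $h_t=\mathbf 1\{t>3n\}$. The demand path consists of $n$ blocks $(1,1,X_i)$ followed by $n$ zeros. The vector $X$ is uniform on the elements of $\{0,1\}^n$ with parity $\vartheta$. Under $\pi$ we have $y_t=2-(D_{1,t}\bmod2)$, so its cost is $n(2-\vartheta)$.

If the last two targets of block $i$ are zero, the logged shelf is empty when $X_i$ arrives, and $X_i$ has no effect on the log. This happens with probability $1/4$, independently across blocks and of demand. Any $n-1$ coordinates of $X$ are uniform under either parity.

The two laws of the dataset are therefore within total variation $N(3/4)^n\le1/2$. The two expected errors of any estimator then sum to at least $n/2=T/8$. ∎

## Appendix B. Proof of Results in Section 5

### B.1. Proof of Lemma 5.2

**Observability.** Fix $(r,u)$ and let $z=u+D_{1,r}$. A period $r'\le r$ belongs to $R_z(\sigma)$ exactly when $D_{r',r}\le\sigma_{r'}-u$. Since $\sigma_{r'}-u<y_{r'}$, Lemma 3.2 shows that this is equivalent to $\bar D_{r',r}\le\sigma_{r'}-u$. So the learner can tell whether $f=f_z(\sigma)\le r$, and can find $f$ in that case. Otherwise the weight is zero.

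If $f\le r$, then $\bar D_{f,r}=D_{f,r}$, so $d_f,\dots,d_{r-1}$ are observed. They determine $u_{r'}(z)=u+D_{r',r}$ for $f\le r'\le r$, and hence $Q_z(r,f)$ and $p_f^z$. Moreover $y_r\ge\sigma_f-D_{f,r}\ge u$. Thus Lemma 3.2 supplies $\chi_t(u)G_t(r,u)$ for every $s$ with $\tau_t(u)=r$.

**Unbiasedness.** The bound $W\le1/\epsilon$ is immediate. The chain started at $r$ stops at $r'$ with probability $Q_z(r,r')\,\mu(f_z=r')/p^z_{r'}$. These probabilities sum to one, which says that $\mathbb E_\sigma W(r,u)=1$. Theorem 3.1 then gives $\mathbb E_\sigma\tilde C(s)=C(s,d)$.

**Second moment.** Fix $t$ and a customer with $u_t(z)>0$. Let $a_r$ be the $\mu$-probability that $r$ is the largest element of $R_z\cap[t]$. We claim that for every state $r'\le t$ of the chain,
$$
\sum_{r\le t}a_rQ_z(r,r')=p^z_{r'}. \tag{B.1}
$$
The left side is the mass that visits $r'$ when the chain starts from the masses $a_r$. Suppose the claim holds for all states in $(r',t]$. The mass that steps from such a state $r$ to $r'$ is then the probability that $r'$ and $r$ are consecutive elements of $R_z$. Summing over $r\in(r',t]$ and adding $a_{r'}$ gives $\mu(r'\in R_z)$. This proves (B.1) by backward induction.

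Apply (3.1) with $z=v+D_{1,t}$, noting that $\ell_t(v)=\max(R_z(s)\cap[t])$. Writing $f=f_z(\sigma)$, and using $Q_z^2\le Q_z$ and (B.1),
$$
\begin{aligned}
\mathbb E_{s\sim\mu}\Phi_t(s;W^2G_t^2)
&=\int_{\{z:f\le t\}} g_t(u_t(z))^2\sum_{r\le t}a_r\frac{Q_z(r,f)^2}{(p^z_f)^2}\,dz\\
&\le\int_{\{z:f\le t\}}\frac{g_t(u_t(z))^2}{p^z_f}\,dz .
\end{aligned}
$$
By (2.2), $f=r$ holds exactly when $x_r<u_r(z)\le y_r$ on the trajectory of $\sigma$. In that case $p_r^z\ge p_r(\sigma_r)$. A unit is sold at most once, so
$$
\sum_{t\ge r}g_t(u_t(z))^2\le1+\sum_{t\ge r}h_t\mathbf 1\{u_r(z)>D_{r,t+1}\}.
$$
The integral of the right side over $u_r(z)\in(x_r,y_r]$ is at most $M+B_r$. Summing over $r$ proves (5.1). ∎

### B.2. Proof of Lemma 5.3

Unprimed quantities refer to $\sigma$, and primed ones to $\pi(\sigma,\Theta)$. By (2.2), we have $y_t'\le y_t\le M$, $x'_t\le x_t$ and $\bar d'_t\le\bar d_t$. In view of (2.1), it suffices to prove
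$$
x_{t+1}-x'_{t+1}\ge\frac12\sum_{r\in\Theta,\,r\le t}q_{r,t}\quad\text{for all }t,\qquad\qquad\sum_t(\bar d_t-\bar d_t')\le4M|\Theta|. \tag{B.2}
$$

**Stock saved.** The numbers $q_{r,t}$ are nonnegative and vanish when $D_{r,t+1}\ge M$. Let $r_0\le t$ be the first trigger with $D_{r_0,t+1}<M$. If there is none, the first inequality is immediate.

Otherwise all the periods $r_0,\dots,t$ are cautious. Put $\rho=(x_{r_0}-D_{r_0,t+1})_+\le x_{t+1}$. Since $\sigma_r/2-D_{r,t+1}\le(\sigma_r-D_{r,t+1})/2$, equation (2.2) gives
$$
x'_{t+1}\le\max\{\rho,\,x_{t+1}/2\}\le(\rho+x_{t+1})/2 .
$$
The identity $(y_r-D_{r,t+1})_+=(x_{r+1}-D_{r+1,t+1})_+$ shows that $\sum_{r=r_0}^tq_{r,t}$ telescopes to $x_{t+1}-\rho$. This proves the first inequality in (B.2).

**Sales lost.** The two policies agree before the first trigger. Split the remaining periods into maximal runs of cautious periods and of ordinary periods. Each cautious run begins at a trigger, so there are at most $|\Theta|$ runs of each kind.

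In an ordinary period, $y_t-y_t'\le x_t-x_t'$. Hence
$$
\bar d_t-\bar d_t'\le(x_t-x'_t)-(x_{t+1}-x'_{t+1}),
$$
and each ordinary run loses at most $M$.

In a cautious period, put $e_t=(x_t/2-x_t')_+\le M/2$. Then $y_t/2-y_t'\le e_t$. We claim that
$$
\bar d_t/2-\bar d'_t\le e_t-e_{t+1}.
$$
If $e_{t+1}>0$, the left side equals $y_t/2-y'_t-e_{t+1}$. If $e_{t+1}=0$, use $\bar d'_t\ge\min\{y_t/2-e_t,\,d_t\}\ge\bar d_t/2-e_t$. Summing the claim over a cautious run shows that the run loses at most $M$ plus its own sales $\sum\bar d_t'$.

The periods made cautious by one trigger have total sales below $2M$. The total loss is therefore at most $(M+M+2M)|\Theta|$. ∎

### B.3. Proof of Lemma 5.4

We use two facts about entropy.

First, let $F$ be a function of $Z$ with $|F|\le\lambda$ on the support of $w$. The Donsker–Varadhan inequality and the bound $e^{-a}\le1-a+a^2$ for $|a|\le1$ give
$$
(\mathbb E_w-\mathbb E_{w'})F\le\lambda\,\mathrm{KL}(w'\circ Z^{-1}\,\|\,w\circ Z^{-1})+\mathbb E_wF^2/\lambda. \tag{B.3}
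$$

Second, let $\mathcal H^Z$ be obtained from an entropy functional $\mathcal H$ by adding $Z$ to every conditioning. This does not increase the size. The divergence of $\mathcal H^Z$ is $\sum_zw'(Z=z)\,\mathcal D(w'_z\|w_z)$, where the subscript denotes conditioning on $Z=z$.

**Blocks.** Let $n=2^m$, so that $M\le n^m\le4^mM$. A *block of order $i$* is an interval $I=(a,a+n^i]\subseteq(0,n^m]$ with $a$ a multiple of $n^i$. Call $u\in I$ an *$I$-record* if $\tau_t(u)\ge1$ and $v_t(u)>v_t(u')$ for all smaller $u'\in I$. Let $\Phi_I(s;\omega)$ be the integral of $\omega(\tau_t(u),u)$ over the $I$-records.

Distinct $I$-records have distinct heights, and $v_t$ is a translation on each unit cell where it is finite. Thus the $I$-records whose heights lie in an interval of length $\Delta$ have measure at most $\Delta$.

**Claim.** *Let $0\le j\le i\le m$, and let $I$ be a block of order $i$. There is an entropy functional $\mathcal H_{I,j}$, independent of $d$, of size at most $4n^{i+2}(2^{i+j+1}-1)\log(T+1)$, such that*
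$$
(\mathbb E_w-\mathbb E_{w'})\Phi_I(\cdot\,;\omega)\le\mathcal D_{I,j}(w'\|w)+(i+j+1)\,\mathbb E_w\Phi_I(\cdot\,;\omega^2) \tag{B.4}
$$
*whenever $w'\ll w$, $|\omega|\le1/\kappa$, and*
$$
\Phi_I(s;\mathbf 1\{\omega\ne0\})\le n^j\quad\text{for all }s\text{ in the support of }w. \tag{B.5}
$$

We prove the claim by induction on $i+j$.

**The case $j\le2$.** Let $Z$ list $\tau_t$ at all $n^i$ integers of $I$, and take $\mathcal H_{I,j}(w)=4n^jH_w(Z)$. Its size is at most $4n^{i+2}\log(T+1)$. The function $F=\Phi_I(\cdot\,;\omega)$ depends only on $Z$. By (B.5), $|F|\le n^j$ and $F^2\le n^j\Phi_I(\cdot\,;\omega^2)$. So (B.3) gives (B.4).

**The case $j\ge3$: construction.** Let $\Delta=n^{j-2}$ and $j'=\min\{j,i-1\}$. Let $I_1,\dots,I_n$ be the sub-blocks of $I$ of order $i-1$, from left to right. Let $Z$ list $\tau_t$ at the grid points $a+q\Delta+1$, for $0\le q<n^i/\Delta$. Define
$$
\mathcal H_{I,j}(w)=4n^jH_w(Z)+\mathcal H_{I,j-1}^Z(w)+\sum_{l=1}^n\mathcal H^Z_{I_l,j'}(w).
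$$
In units of $4n^{i+2}\log(T+1)$, its size is at most $1+2(2^{i+j}-1)$, as required.

**Splitting the weight.** Fix a value $z$ of $Z$. Let $\beta_l$ be the largest height of a grid point in $I_1\cup\dots\cup I_{l-1}$, with $\beta_1=-\infty$. It is determined by $z$ and $d$.

Since $\tau_t$ is non-increasing and constant on unit cells, every $u\in(a+q\Delta,\,a+(q+1)\Delta]$ satisfies $v_t(u)\le v_t(a+q\Delta+1)+\Delta$. So whenever $Z(s)=z$, the largest height on $I_1\cup\dots\cup I_{l-1}$ lies in $[\beta_l,\beta_l+\Delta]$.

For $u\in I_l$, define
$$
\omega'(r,u)=\omega(r,u)\,\mathbf 1\{u-D_{r,t}>\beta_l+\Delta\},\qquad\omega''=\omega-\omega'.
$$
A point of $I_l$ with height above $\beta_l+\Delta$ is an $I$-record if and only if it is an $I_l$-record. Therefore, on $\{Z=z\}$,
$$
\Phi_I(\cdot\,;\omega)=\sum_l\Phi_{I_l}(\cdot\,;\omega')+\Phi_I(\cdot\,;\omega'').
$$
The same identity holds for the squared weights, because $\omega'\omega''=0$.

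On each $I_l$, the weight $\omega'$ satisfies (B.5) with exponent $j'$. An $I$-record in $I_l$ at which $\omega''\ne0$ has height in $(\beta_l,\beta_l+\Delta]$. Such records have total measure at most $n\Delta=n^{j-1}$. So $\omega''$ satisfies (B.5) on $I$ with exponent $j-1$.

**Completing the induction.** Put $c=i+j$ and $F(z)=\mathbb E_{w_z}\Phi_I(\cdot\,;\omega-c\omega^2)$. The induction hypothesis, applied to $w_z$ and $w'_z$, gives
$$
F(z)-\mathbb E_{w'_z}\Phi_I(\cdot\,;\omega)\le\mathcal D_{I,j-1}(w'_z\|w_z)+\sum_l\mathcal D_{I_l,j'}(w'_z\|w_z). \tag{B.6}
$$
Since $c|\omega|\le1$, we have $|\omega-c\omega^2|\le2|\omega|$. By (B.5) and the Cauchy–Schwarz inequality,
$$
|F(z)|\le2n^j\qquad\text{and}\qquad F(z)^2\le4n^j\,\mathbb E_{w_z}\Phi_I(\cdot\,;\omega^2).
$$
Thus (B.3) with $\lambda=4n^j$ yields
$$
(\mathbb E_w-\mathbb E_{w'})F\le4n^j\,\mathrm{KL}(w'\circ Z^{-1}\,\|\,w\circ Z^{-1})+\mathbb E_w\Phi_I(\cdot\,;\omega^2). \tag{B.7}
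$$
Average (B.6) over $z$ under $w'$ and add (B.7). The divergences sum to $\mathcal D_{I,j}(w'\|w)$, and
$$
\mathbb E_wF=\mathbb E_w\Phi_I(\cdot\,;\omega)-c\,\mathbb E_w\Phi_I(\cdot\,;\omega^2).
$$
This proves (B.4).

**Conclusion.** Take $I=(0,n^m]$ and $i=j=m$. Then (B.5) holds automatically and $i+j+1=\kappa$. The records are exactly the $I$-records of positive height, so
$$
\Phi_t(s;\omega)=\Phi_I\big(s;\omega\,\mathbf 1\{u>D_{r,t}\}\big).
$$
Hence $\mathcal H_t=\mathcal H_{I,m}$ satisfies the required inequality. Its size is at most
$$
4n^{m+2}\,2^{2m+1}\log(T+1)\le8\cdot64^mM\log(T+1).\qquad∎
$$
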